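# Sharp limits to the coverage of sign-flip confidence intervals in linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals obtained by inverting sign-flip score tests are designed to withstand misspecified variances. Panarotto, De Santis and Finos recently proposed an equitailed and a symmetric interval of this kind, with asymptotic guarantees at a fixed level. We study how far these guarantees extend in linear models with independent symmetric errors.

First, let the level $\alpha$ tend to zero with $\log(1/\alpha)=o(n)$. Assume leverages of order $1/n$, a fixed number of nuisance covariates, and continuous sub-Gaussian errors with a non-degenerate score variance. We obtain the non-coverage of both intervals in terms of $\tau=z_{1-\alpha/2}^4/n$. For bounded $\tau$, the two probabilities are asymptotic to $\alpha e^{A\tau}$ and $\alpha e^{A\tau}\{1+\tanh(B\tau)\}$, with explicit $A$ and $B$. Hence the intervals are accurate in relative terms throughout this class exactly when $\log(1/\alpha)=o(\sqrt n)$.

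Second, consider fixed levels and arbitrary symmetric errors, without nuisance covariates and with vanishing leverages. Here the equitailed interval is valid in finite samples. We compute the worst asymptotic factor, over levels and error laws, by which the symmetric interval inflates the error rate. It is an explicit function of the design, lies between $4/3$ and $2$, and attains both values.

## 1. Introduction

A confidence interval for a regression coefficient is useful to the extent that its error rate can be trusted when the variance model is wrong. Sign-flip score tests (Hemerik et al., 2020; De Santis et al., 2025) offer this protection in generalized linear models. They compare the observed score with copies in which the signs of the individual contributions are randomized.

Panarotto et al. (2026) turn these tests into intervals in two ways. The *equitailed* interval inverts two one-sided tests at level $\alpha/2$. The *symmetric* interval is centred at the estimate and is widened until the p-values at its two endpoints add up to less than $\alpha$. The supporting theory concerns a fixed level and excludes dominating observations. Both restrictions matter. Their application involves more than 18,000 genes, so simultaneous inference, which they list as future work, would require very small levels. Moreover, in their simulations with variance depending on the target covariate, the symmetric interval undercovers in small samples while the equitailed one does not.

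Related questions have been studied for other resampling methods. In the classical bootstrap theory, symmetrizing an interval improves the order of its coverage error (Hall, 1988). Davidson and Flachaire (2008) analyse the fixed-level accuracy of the wild bootstrap, and Pötscher and Preinerstorfer (2023) its worst-case size. For $t$-statistics at small levels, the range $\log(1/\alpha)=o(\sqrt n)$ is familiar from bootstrap calibration (Fan et al., 2007; Delaigle et al., 2011); see Jing et al. (2003) for moderate deviations of self-normalized sums. Closest to our fixed-level results is Zinovev (2026), who gives counterexamples for the confidence region for a mean based on sign-flipped residuals (Arlot et al., 2010), when it is used without a remainder term. To our knowledge, none of these works treats the rule that adds two p-values.

In this work we establish two sharp limitations of the intervals of Panarotto et al. (2026). Both arise already in the linear model with independent symmetric errors.

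The first concerns regular designs, continuous sub-Gaussian errors and levels tending to zero. Theorem 1 gives the non-coverage of both intervals, for both the effective and the standardized score. On the critical scale $\log(1/\alpha)\asymp\sqrt n$, the ratio of actual to nominal non-coverage splits into two factors. Estimating the nuisance coefficients contributes an exponential factor, which can be arbitrarily large. Symmetrization contributes a factor of the form $1+\tanh$, which can be arbitrarily close to two.

The second concerns fixed levels and models without nuisance covariates, where any undercoverage is due to symmetrization alone. For designs with vanishing leverages, Theorem 2 identifies the worst asymptotic inflation factor over levels and symmetric error laws. For every such sequence of designs, suitable Gaussian variances bring the coverage of the nominal 95% symmetric interval down to at most $93.75\%+o(1)$. For some designs they bring it down to $90\%+o(1)$. The lower bound uses a few dominating observations and produces a mid-p-value effect, a mechanism that also appears in Zinovev (2026).

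Section 2 recalls the two intervals. Section 3 treats small levels and Section 4 fixed levels, each with examples. Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2. Sign-flip intervals in the linear model

Consider the model
$$Y=X\beta+Z\gamma+\varepsilon ,$$
where $X=(x_1,\dots,x_n)^T$ is the target covariate, $Z$ is an $n\times d$ matrix of nuisance covariates, and $(X,Z)$ is non-random and of full column rank. An intercept counts as a nuisance covariate, and $d=0$ is allowed. Throughout, the errors are independent and symmetric about zero. Their laws and the design may depend on $n$.

Products and powers of vectors are taken entrywise, $\|\cdot\|$ is the Euclidean norm, and $\langle\psi\rangle=n^{-1}\sum_i\psi_i$. Let $H$ be the projection on the columns of $Z$ and put $r=(I-H)X$. Rescaling $X$ does not affect coverage, so we assume $\langle r^2\rangle=1$. The least squares estimate then satisfies $\hat\beta-\beta=\langle r\varepsilon\rangle$.

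Let $f$ be uniform on $\{-1,1\}^n$ and $F=\mathrm{diag}(f)$. We write $\Pr_f$ for probability over $f$ with the data fixed. Up to a positive factor common to all flips, the flipped score for $H_0:\beta=\beta_0$ is
$$S(F;\beta_0)=r^TF(I-H)(Y-X\beta_0).$$
The standardized score divides it by $\rho_F=\|(I-H)Fr\|/\|r\|\le1$. For the effective score we set $\rho_F=1$. The one-sided p-values are
$$p^-(\beta_0)=\Pr{}_f\{S(F;\beta_0)\ge\rho_FS(I;\beta_0)\},\qquad p^+(\beta_0)=\Pr{}_f\{S(F;\beta_0)\le\rho_FS(I;\beta_0)\}.$$
We thus use all $2^n$ flips. Theorem 1 and Theorem 2(b)–(c) also hold with $w$ random flips, provided $w\alpha/\log(1/\alpha)\to\infty$ (Appendix A.6).

The two confidence sets are
$$C_{\rm eq}=\{\beta_0\le\hat\beta:p^-(\beta_0)\ge\alpha/2\}\cup\{\beta_0\ge\hat\beta:p^+(\beta_0)\ge\alpha/2\},$$
$$C_{\rm sym}=\{\hat\beta\pm\delta:\ \delta\ge0,\ p^-(\hat\beta-\delta)+p^+(\hat\beta+\delta)\ge\alpha\}.$$

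To describe their coverage, put $a=r\varepsilon$ and $S=\sum_ia_i$. For $k\in\{0,2\}$, define
$$\nu_k=H\varepsilon+k\langle r\varepsilon\rangle r,\qquad b^{(k)}=r(\varepsilon-\nu_k).$$
The vector $b^{(0)}$ contains the score contributions at the true value $\beta$. The vector $b^{(2)}$ contains those at its mirror image $2\hat\beta-\beta$. Let
$$U=\Pr{}_f\{f^Tb^{(0)}\ge\rho_F|S|\},\qquad V=\Pr{}_f\{f^Tb^{(2)}\ge\rho_F|S|\}.$$

**Lemma 1.** *For both scores and every $n$, the function $p^-$ is non-decreasing and $p^+$ is non-increasing, so $C_{\rm eq}$ and $C_{\rm sym}$ are intervals. Both contain $\beta$ when $S=0$. When $S\ne0$,*
$$\beta\notin C_{\rm eq}\iff U<\alpha/2,\qquad \beta\notin C_{\rm sym}\iff U+V<\alpha .$$
*These events are unchanged when $\varepsilon$ is replaced by $-\varepsilon$.*

For the effective score, the monotonicity is Theorem 2 of Panarotto et al. (2026). For the standardized score they give an asymptotic version.

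We will compare $U$ and $V$ with the p-value that flips the unobserved errors,
$$U_0=\Pr{}_f\{f^Ta\ge S\}.$$
Given the absolute values of the errors, their signs are uniform. This gives the classical exactness property (see Hartigan, 1969)
$$\Pr(U_0\le u)\le u. \tag{1}$$
If the errors have continuous laws and $r$ has $n'$ non-zero entries, there are almost surely no ties among the $2^{n'}$ signed sums. Then $U_0$ is uniform on $\{j2^{-n'}:1\le j\le2^{n'}\}$. When $d=0$ we have $U=U_0$ on $\{S>0\}$, so $C_{\rm eq}$ has coverage at least $1-\alpha$ for every $n$.

## 3. Coverage at small levels

In this section $d$ is fixed, and the following conditions hold with a constant $K$ not depending on $n$. We write $\sigma_i^2=\mathbb V(\varepsilon_i)$.

* **(A1)** Every diagonal entry of the hat matrix of $(X,Z)$ is at most $K/n$.
* **(A2)** The errors have continuous laws, $\mathbb E\exp(\varepsilon_i^2/K)\le2$ for all $i$, and $v=\langle r^2\sigma^2\rangle\ge1/K$.

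Define $g=r\sigma^2/v$ and $\tilde g=(I-H)g$, and set
$$A=\tfrac12\big\langle r^2(g^2-\tilde g^2)\big\rangle,\qquad B=\big\langle r^3(\tilde g-r)\big\rangle. \tag{2}$$
These numbers may depend on $n$, but are bounded. Both vanish under homoskedasticity, since then $g=\tilde g=r$. Without nuisance covariates, $A=0$.

**Theorem 1.** *Assume (A1) and (A2). Let $\alpha\to0$ with $\log(1/\alpha)=o(n)$. Let $z$ be the standard normal quantile of order $1-\alpha/2$, and put $\tau=z^4/n$. Then, for both the effective and the standardized score,*
$$\Pr(\beta\notin C_{\rm eq})=\alpha\exp\{A\tau+o(1+\tau)\},$$
$$\Pr(\beta\notin C_{\rm sym})=\alpha\,\{1+\tanh(B\tau)\}\exp\{A\tau+o(1+\tau)\}.$$
*If in addition $d=0$, $\liminf B>0$ and $\tau\to\infty$, then $\Pr(\beta\notin C_{\rm sym})/\alpha\to2$.*

The mechanism is the following. An interval with small $\alpha$ misses $\beta$ only when $S$ is unusually large, and the errors then drift in the direction $g$. The nuisance fit absorbs the part $Hg$ of the drift. This changes the variance of the flipped score by a relative amount of order $z^2/n$, and a tail probability by the factor $e^{-A\tau}$. At the mirror value the variance changes again, giving $V\approx Ue^{-2B\tau}$. When $B\tau$ is large and positive, the mirror p-value contributes almost nothing to the sum, and each tail uses the whole of $\alpha$.

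Since $\tau\sim4\log^2(1/\alpha)/n$, we obtain the range of levels at which the intervals can be trusted.

**Corollary 1.** *Let $\alpha\to0$ with $\log(1/\alpha)=o(n)$, and let $C$ be either interval, built with either score. Then $\Pr(\beta\notin C)/\alpha\to1$ for every sequence of models satisfying (A1) and (A2) if and only if $\log(1/\alpha)=o(\sqrt n)$.*

### 3.1 Examples

*Two groups.* Let $Z$ be the intercept and let $X$ indicate one of two groups of equal size. Take Gaussian errors with group variances $\sigma_0^2\ne\sigma_1^2$, and put $\Delta=(\sigma_1^2-\sigma_0^2)/(\sigma_1^2+\sigma_0^2)$. Then $r_i=\pm1$, $g=r+\Delta$ and $\tilde g=r$, so
$$A=\Delta^2/2,\qquad B=0.$$
Both intervals have non-coverage $\alpha\exp\{\Delta^2\tau/2+o(1+\tau)\}$. In particular, standardization does not remove the inflation.

Suppose that $M$ independent outcomes follow this model and that each receives an interval at the Bonferroni level $\alpha_0/M$. If $\sqrt n\ll\log M\ll n$, the expected number of misses diverges. The simultaneous coverage therefore tends to zero.

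*Variance increasing with the target covariate.* Let $Z$ be the intercept, let $n$ be even, and let the $x_i$ be equally spaced and centred. Take Gaussian errors with $\sigma_i^2=r_i^2$. Then $g=r^3/\langle r^4\rangle$ and $Hg=0$. Since $\langle r^4\rangle\to9/5$ and $\langle r^6\rangle\to27/7$,
$$A=0,\qquad B=\frac{\langle r^6\rangle}{\langle r^4\rangle}-\langle r^4\rangle\to\frac{12}{35}.$$
If $\tau\to\tau_0<\infty$, the equitailed interval has non-coverage asymptotic to $\alpha$. The symmetric one has non-coverage asymptotic to $\alpha\{1+\tanh(12\tau_0/35)\}$. Symmetrization can thus nearly double the error rate in a Gaussian model with bounded covariates and bounded variances.

## 4. Worst-case coverage at a fixed level

We now fix $\alpha$, drop (A1) and (A2), and take $d=0$ with all $x_i\ne0$. This includes one-sample and paired comparisons. The two scores coincide, and the equitailed interval is valid by (1). Let
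$$R_n(\alpha)=\sup\Pr(\beta\notin C_{\rm sym}),$$
where the supremum is over all independent symmetric errors.

Order the leverages $h_i=x_i^2/\sum_jx_j^2$ so that $h_1\ge h_2\ge\cdots$. We consider designs such that
$$h_1\to0,\qquad h_i/\|h\|\to c_i\quad\text{for every fixed }i\ge1. \tag{3}$$
The second requirement can always be met by passing to a subsequence. Put
$$c_0=\Big(1-\sum_{i\ge1}c_i^2\Big)^{1/2},\qquad \kappa=\Phi\Big(-\frac1{c_0}\sum_{i\ge1}c_i\Big),$$
where $\Phi$ is the standard normal distribution function. We set $\kappa=0$ if $c_0=0$ or the series diverges. With $N$ standard normal and independent of the signs $f_i$, define for $m\ge1$
$$\kappa_m=\Pr\Big(\sum_{i=1}^mc_i+\sum_{i>m}c_if_i+c_0N\le0\Big).$$

**Theorem 2.** *Let $d=0$.*

*(a) For every $n$ and every design, $R_n(\alpha)\le2\alpha$.*

*(b) Under (3), for every fixed $\alpha\in(0,1)$,*
$$2\sup_{m\ge1}\min\{2^{-m},\,\alpha-2^{-m}\kappa_m\}\le\liminf_nR_n(\alpha)\le\limsup_nR_n(\alpha)\le\frac{2\alpha}{1+\kappa}.$$
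*The lower bound holds even if the errors are required to be Gaussian.*

*(c) Under (3), we have $\kappa_m\le1/2$ and $\kappa_m\to\kappa$, and*
$$\sup_{0<\alpha<1}\liminf_n\frac{R_n(\alpha)}\alpha=\sup_{0<\alpha<1}\limsup_n\frac{R_n(\alpha)}\alpha=\frac2{1+\kappa}\in\Big[\frac43,\,2\Big].$$

The worst case is governed by the shares $h_i^2/\|h\|^2=x_i^4/\sum_jx_j^4$. These need not be small when the leverages are. The errors used for the lower bound contain a few dominating variances. They fall outside the Lindeberg condition of De Santis et al. (2025), so the theorem does not contradict the existing guarantees.

### 4.1 Examples

If $\max_ix_i^4/\sum_jx_j^4\to0$, as in the one-sample problem, then $\kappa_m=\kappa=1/2$. The factor is $4/3$, and it is attained at each level $\alpha=3\cdot2^{-m-1}$.

If $x_1^2=c\sqrt n\,x_2^2$ for a constant $c>0$ and $x_2=\dots=x_n$, then $\kappa_m=\kappa=\Phi(-c)$. The factor $2/\{1+\Phi(-c)\}$ increases from $4/3$ to $2$ with $c$. The transition thus takes place at leverage of order $n^{-1/2}$.

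If instead $x_1^2=n^{3/4}x_2^2$, then $h_1\sim n^{-1/4}$, $c_1=1$ and $\kappa_1=0$. Taking $m=1$ gives $R_n(\alpha)\to2\alpha$ for every $\alpha\le1/2$, so part (a) cannot be improved.

Finally, take $\alpha=0.05$ and $m=5$. Since $\kappa_5\le1/2$, the lower bound is at least $1/16$. Arguing along subsequences, $\liminf R_n(0.05)\ge0.0625$ for every sequence of designs with vanishing leverages.

### 4.2 Other rules for a centred interval

One may ask whether another combination of the two p-values would do better. Call a set $\mathcal R\subset(0,1]^2$ a *rule* if it is invariant under exchanging the coordinates and closed under decreasing either of them. The associated interval excludes $\hat\beta\pm\delta$ when $(p^-(\hat\beta-\delta),p^+(\hat\beta+\delta))\in\mathcal R$.

**Corollary 2.** *Let $d=0$ and $\alpha\in(0,1)$. A rule gives coverage at least $1-\alpha$ for all $n$, all designs and all independent centred Gaussian errors if and only if $\mathcal R\subset(0,\alpha/2]^2$. In that case it does so for all independent symmetric errors.*

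Up to the treatment of p-values equal to $\alpha/2$, the best valid rule therefore returns the smallest centred interval that contains the equitailed one.

## 5. Discussion

We have located two boundaries for sign-flip intervals in linear models with symmetric errors. Under (A1) and (A2), their robustness to heteroskedasticity extends to levels with $\log(1/\alpha)=o(\sqrt n)$, and in general no further. Without nuisance covariates, the finite-sample validity of the equitailed interval is lost when the p-values are added. Corollary 2 shows how to restore it.

The critical scale is a realistic one. With 344 observations and level $0.05/18000$, which match the dimensions of the application in Panarotto et al. (2026), one finds $\tau\approx1.4$. The sign of $B$ in the second example of Section 3.1 also agrees with the undercoverage they report under target heteroskedasticity. Both comparisons are only indicative, because that application uses count models and those simulations use a fixed level.

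Some questions remain open. For a given $\alpha$, the bounds in Theorem 2(b) need not coincide: in the one-sample problem at $\alpha=0.05$ they are $1/16$ and $1/15$. Our formulas also rely on symmetric errors and the identity link. Skewed responses and non-linear links would require a separate analysis.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

The function $S(F;\beta_0)-\rho_FS(I;\beta_0)$ is affine in $\beta_0$, with slope $\rho_F\|r\|^2-r^TFr$. By the Cauchy–Schwarz inequality,
$$r^TFr=r^T(I-H)Fr\le\|r\|\,\|(I-H)Fr\|\le\|r\|^2.$$
The slope is therefore non-negative for both choices of $\rho_F$, which proves monotonicity.

Replacing $F$ by $-F$ changes the sign of $S(F;\beta_0)$ and preserves $\rho_F$. Since $S(I;\hat\beta)=0$, it follows that $p^\pm(\hat\beta)\ge1/2$. Hence both intervals contain $\hat\beta$, which equals $\beta$ when $S=0$.

The null residual vector at $\beta_0$ is $(I-H)\varepsilon-(\beta_0-\beta)r$. Thus $S(F;\beta)=f^Tb^{(0)}$ and $S(F;2\hat\beta-\beta)=f^Tb^{(2)}$, with observed values $S$ and $-S$. If $S>0$, the symmetry $F\mapsto-F$ gives $p^-(\beta)=U$ and $p^+(2\hat\beta-\beta)=V$. If $S<0$, the same holds with $p^-$ and $p^+$ exchanged. This proves the equivalences. Finally, $\varepsilon\mapsto-\varepsilon$ changes the signs of $S$ and $b^{(k)}$, and so preserves $U$ and $V$. $\square$

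### A.2 Two lemmas on random signs

In this subsection $z\to\infty$ and $\lambda=z/\sqrt n\to0$, so that $\tau=n\lambda^4=z^2\lambda^2$. For a deterministic vector $a\in\mathbb R^n$, write $T_a(s)=\Pr_f(f^Ta\ge s)$. Call a sequence of such vectors *regular* if
$$\|a\|^2\asymp n,\qquad\sum_ia_i^2\min(1,\lambda|a_i|)=o(n).$$

If $a$ is regular and $\|b-a\|_\infty=O(\lambda)$, then $\|b\|\sim\|a\|$ and $b$ is regular. Indeed, $\|b-a\|=O(z)=o(\sqrt n)$, and the increasing function $y\mapsto y^2\min(1,\lambda y)$ grows by a factor of at most 8 when $y\ge0$ is doubled.

**Lemma 2.** *Let $a$ be regular.*

*(a) If $s\sim cz\|a\|$ for a constant $c>0$, then $\log T_a(s)\sim-c^2z^2/2$.*

*(b) Let $s\sim z\|a\|$ and $s'=s\{1+O(\lambda^2)\}$. If $\|b-a\|_\infty=O(\lambda)$ and $\|b\|^2-\|a\|^2=O(z^2)$, then*
$$\log\frac{T_b(s')}{T_a(s)}=z^2\left\{\frac{\|b\|^2-\|a\|^2}{2\|a\|^2}-\frac{s'-s}{s}\right\}+o(1+\tau).$$

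*Proof.* We use the classical tilting argument, as in Bahadur and Ranga Rao (1960). Let
$$\Lambda_a(\theta)=\sum_i\log\cosh(\theta a_i),\qquad J_a(s)=\sup_\theta\{\theta s-\Lambda_a(\theta)\}.$$
Since $0\le1-\operatorname{sech}^2y\le\min(1,|y|)$, regularity gives $\Lambda_a''(\theta)\sim\|a\|^2$ uniformly on $0\le\theta\le C\lambda$, for every fixed $C$. So, when $s\sim cz\|a\|$, the equation $\Lambda_a'(\theta)=s$ has a solution $\theta_a\sim s/\|a\|^2\asymp\lambda$, and $J_a(s)\sim c^2z^2/2$.

Give the signs the product law proportional to $\exp(\theta_af^Ta)$, with expectation $\tilde{\mathbb E}$, and put $D=f^Ta-s$. Then
$$T_a(s)=e^{-J_a(s)}\,\tilde{\mathbb E}\big[e^{-\theta_aD}\mathbf 1\{D\ge0\}\big].$$
Under this law, $D$ is centred and has variance asymptotic to $\|a\|^2$. Because $|y|\operatorname{sech}^2y\le\min(1,|y|)$, the third absolute central moments of its summands add up to at most
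$$2\sum_i|a_i|^3\operatorname{sech}^2(\theta_aa_i)\le\frac2{\theta_a}\sum_ia_i^2\min(1,\theta_a|a_i|)=o(n/\lambda).$$
By the Berry–Esseen theorem, the distribution function of $D$ is uniformly within $o(1/z)$ of the normal one with the same mean and variance.

The function $y\mapsto e^{-\theta_ay}\mathbf 1\{y\ge0\}$ has total variation 2, so the expectation differs from its normal counterpart by $o(1/z)$. Since $\theta_a\|a\|\sim cz\to\infty$, Mills' ratio gives
$$T_a(s)\sim\frac{e^{-J_a(s)}}{cz\sqrt{2\pi}}. \tag{4}$$
This proves (a).

For (b), apply (4) with $c=1$ to both tails. It remains to evaluate $J_b(s')-J_a(s)$. Let $\theta_b$ solve $\Lambda_b'(\theta)=s'$. By the definition of $J$ as a supremum, the difference lies between the values at $\theta_a$ and $\theta_b$ of
$$\theta(s'-s)-\{\Lambda_b(\theta)-\Lambda_a(\theta)\}. \tag{5}$$
The function $\chi(y)=y^2/2-\log\cosh y$ satisfies $|\chi'(y)|\le y^2\min(1,|y|)$. For $\theta\asymp\lambda$, the mean value theorem and the regularity of $a$ and $b$ therefore give
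$$\sum_i|\chi(\theta b_i)-\chi(\theta a_i)|\le\theta^3\|b-a\|_\infty\cdot o(n)=o(\tau).$$
Hence (5) equals $\theta(s'-s)-\theta^2(\|b\|^2-\|a\|^2)/2+o(\tau)$. The first two terms are each $O(\tau)$, and $\theta_a\sim\theta_b\sim z/\|a\|\sim z^2/s$. Substituting these equivalents proves (b). $\square$

**Lemma 3.** *For every integer $q$ and every $\eta>0$ there is a constant $C_{q,\eta}$ such that, for every orthogonal projection $\Pi$ of rank at most $q$,*
$$\Pr{}_f\{\|\Pi f\|>(1+\eta)z\}\le C_{q,\eta}\,e^{-(1+\eta)z^2/2}.$$

*Proof.* Choose a net of at most $C_{q,\eta}$ unit vectors $u$ in the range of $\Pi$, so fine that $\max_uu^Ty\ge(1+\eta)^{-1/2}\|y\|$ for every $y$ in that range. Apply Hoeffding's inequality $\Pr_f(u^Tf>t)\le e^{-t^2/2}$ with $t=(1+\eta)^{1/2}z$, and sum over the net. $\square$

### A.3 Proofs of Theorem 1 and Corollary 1

The diagonal entries in (A1) are $H_{ii}+r_i^2/n$. Thus $r_i^2\le K$, and $r$ has at least $n/K$ non-zero entries. Choose a basis $e_1,\dots,e_d$ of the column space of $Z$ with $\langle e_je_l\rangle=\mathbf 1\{j=l\}$. Its entries are bounded, because $\sum_je_{ji}^2=nH_{ii}\le K$. Also $H\psi=\sum_j\langle e_j\psi\rangle e_j$ for every vector $\psi$. By (A2), $\sigma_i^2\le K$. It follows that $g$, $\tilde g$, $A$ and $B$ are bounded.

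Call a sequence of events $E_n$ *negligible* if
$$\frac{\log\{\Pr(E_n)/\alpha\}}{1+\tau}\to-\infty .$$
We have $\log\alpha\sim-z^2/2$, $1+\tau=o(z^2)$ and $z^2=o(n)$. So events of probability $O(e^{-\eta n})$ or $O(e^{-(1+\eta)z^2/2})$ are negligible for every fixed $\eta>0$. By a diagonal argument, if $\{W_n>\eta\}$ is negligible for every fixed $\eta>0$, then $\{W_n>\eta_n\}$ is negligible for some $\eta_n\to0$.

**Step 1: a good event.** Let $\Psi$ consist of the bounded vectors $r$, $r^3$, $e_j$ and $r^2e_j$, for $1\le j\le d$. Write $\varepsilon=\xi|\varepsilon|$, where the signs $\xi$ are uniform and independent of $|\varepsilon|$. Let $\Pi$ project on the span of $\{\psi|\varepsilon|:\psi\in\Psi\}$.

The variables $\varepsilon_i^2$ are uniformly sub-exponential. So are the variables $\varepsilon_i^2\min(1,\lambda|\varepsilon_i|)$, whose means are $O(\lambda)$. By Bernstein's inequality, an average of either family with bounded weights deviates from its mean by a fixed amount with probability exponentially small in $n$. We combine this with Lemma 3, applied conditionally on $|\varepsilon|$. There are then events $G_n$, with negligible complements, on which the following hold uniformly:

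* $a$ is regular, $\|a\|^2\sim nv$ and $\langle\varepsilon^2\rangle=O(1)$;
* $\langle\psi r\varepsilon^2\rangle=v\langle\psi g\rangle+o(1)$ for $\psi\in\Psi$;
* $\|\Pi\xi\|\le\{1+o(1)\}z$.

Let $a^\circ=r|\varepsilon|/\|a\|$, a unit vector in the range of $\Pi$, and put $t=\xi^Ta^\circ=S/\|a\|$. On $G_n$ we have $t\le\{1+o(1)\}z$ and
$$\langle\psi\varepsilon\rangle=n^{-1}(\psi|\varepsilon|)^T\Pi\xi=O(\lambda),\qquad\psi\in\Psi. \tag{6}$$
Therefore $\|\nu_k\|_\infty=O(\lambda)$ and $\|b^{(k)}-a\|_\infty=O(\lambda)$. In particular, $b^{(k)}$ is regular.

**Step 2: localization.** Put $\bar\alpha=\alpha e^{C_0(1+\tau)}$, where $C_0>1+\sup|A|$, and let
$$G_n'=G_n\cap\{S>0,\ \min(U_0,U)\le\bar\alpha\}.$$
In Steps 2 to 4 we argue along an arbitrary sequence of outcomes in $G_n'$. The conclusions are therefore uniform on that event.

We claim that $t\sim z$. Otherwise $t\le cz$ along a subsequence, for some $c\in(0,1)$. We have $U_0=T_a(S)$, and $U\ge T_{b^{(0)}}(S)$ because $\rho_F\le1$. By Lemma 2(a), both would be at least $\exp\{-(c^2+o(1))z^2/2\}$. This contradicts $\log\bar\alpha\sim-z^2/2$.

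Consequently $\|\Pi\xi-ta^\circ\|^2=\|\Pi\xi\|^2-t^2=o(z^2)$. Inserting this in (6) gives
$$\langle\psi\varepsilon\rangle=\frac{t\langle\psi r\varepsilon^2\rangle}{\|a\|}+o(\lambda)=\lambda\sqrt v\,\langle\psi g\rangle+o(\lambda),\qquad\psi\in\Psi. \tag{7}$$

**Step 3: the effective score.** Use (7) for $\psi=e_j$ and $\psi=r$, noting that $\langle rg\rangle=1$. We find that $\nu_k$ equals $\lambda\sqrt v\,(Hg+kr)$ plus a combination of $r,e_1,\dots,e_d$ with coefficients $o(\lambda)$. Using (7) also for $r^3$ and $r^2e_j$, we obtain
$$\begin{aligned}\|b^{(k)}\|^2-\|a\|^2&=n\langle r^2\nu_k^2\rangle-2n\langle r^2\nu_k\varepsilon\rangle\\&=z^2v\,\big\langle r^2\{(Hg+kr)^2-2(Hg+kr)g\}\big\rangle+o(z^2)\\&=z^2v\,\big\langle r^2\{(\tilde g-kr)^2-g^2\}\big\rangle+o(z^2).\end{aligned}$$
By (2), the last average equals $-2A$ for $k=0$ and $-2A-4B$ for $k=2$. Lemma 2(b), with $s'=s=S$, yields
$$\log\frac{T_{b^{(k)}}(S)}{U_0}=-(A+kB)\tau+o(1+\tau),\qquad k\in\{0,2\}. \tag{8}$$

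**Step 4: the standardized score.** Write $b=b^{(k)}$ and $P^*=\Pr_f(f^Tb\ge\rho_FS)$. Clearly $P^*\ge T_b(S)$. For the opposite bound we use
$$1-\rho_F\le1-\rho_F^2=\frac{\|HFr\|^2}{n}=\sum_j\langle fre_j\rangle^2. \tag{9}$$
Fix $\eta\in(0,1)$ and let $\Pi'$ project on the span of $b,re_1,\dots,re_d$. Consider a flip with $f^Tb\ge\rho_FS$ and $\|\Pi'f\|\le(1+\eta)z$.

For this flip $\langle fre_j\rangle=O(\lambda)$, so (9) gives $\rho_F=1-O(\lambda^2)$. Hence $t'=f^Tb/\|b\|$ lies between $\{1-o(1)\}z$ and $2z$. For large $n$,
$$\big\|\Pi'f-t'b/\|b\|\big\|^2=\|\Pi'f\|^2-t'^2\le4\eta z^2.$$
Moreover, (6) gives $\langle re_jb\rangle=\langle r^2e_j\varepsilon\rangle-\langle r^2e_j\nu_k\rangle=O(\lambda)$. Therefore
$$|\langle fre_j\rangle|\le\frac{2z\,|\langle re_jb\rangle|}{\|b\|}+\frac{2\sqrt\eta\,z\,\|re_j\|}{n}\le o(\lambda)+2\sqrt{K\eta}\,\lambda .$$
By (9), every such flip has $\rho_F\ge1-C\eta\lambda^2$ for large $n$, where $C$ does not depend on $\eta$.

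Lemma 3 controls the remaining flips, so
$$P^*\le T_b\{S(1-C\eta\lambda^2)\}+C_{d+1,\eta}\,e^{-(1+\eta)z^2/2}.$$
By Lemma 2(b), the first term is $T_b(S)\exp\{C\eta\tau+o(1+\tau)\}$. By Lemma 2(a), the second is $o\{T_b(S)\}$. As $\eta$ is arbitrary, $\log\{P^*/T_b(S)\}=o(1+\tau)$.

Together with (8), this shows that for both scores, uniformly on $G_n'$,
$$U=U_0\,e^{-A\tau+o(1+\tau)},\qquad V=U_0\,e^{-(A+2B)\tau+o(1+\tau)}. \tag{10}$$

**Step 5: the probabilities.** Put $u_n=\alpha e^{A\tau}/2$ for the equitailed interval, and $u_n=\alpha e^{A\tau}/(1+e^{-2B\tau})$ for the symmetric one. By Lemma 1, a miss implies $U<\alpha\le\bar\alpha$. Also $u_n\le\bar\alpha$. So, within $G_n\cap\{S>0\}$, relation (10) applies both when the interval misses and when $U_0<u_n$. On $G_n\cap\{S>0\}$ we thus have, for some deterministic $0\le\delta_n=o(1+\tau)$,
$$U_0<u_ne^{-\delta_n}\ \Longrightarrow\ \text{the interval misses }\beta\ \Longrightarrow\ U_0<u_ne^{\delta_n}. \tag{11}$$

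For $u<1/2$, the inequality $U_0<u$ forces $S>0$. The discrete uniformity of $U_0$ then gives
$$\Pr(S>0,\ U_0<u)=u+O(2^{-n/K}).$$
Since $|\log(u_n/\alpha)|=O(1+\tau)$, we have $u_ne^{\delta_n}\to0$, and both $2^{-n/K}$ and $\Pr(G_n^c)$ are $o(u_ne^{-\delta_n})$. The event $S<0$ contributes equally, by Lemma 1. The non-coverage is therefore $2u_ne^{o(1+\tau)}$. The identity $2/(1+e^{-2y})=1+\tanh y$ gives the two formulas.

If $d=0$, then $U=U_0$ exactly on $\{S>0\}$. If also $\liminf B>0$ and $\tau\to\infty$, then (10) gives $V/U_0\to0$ uniformly on $G_n'$. For the symmetric interval, (11) then holds with $u_n=\alpha$ and $\delta_n=o(1)$. Its non-coverage is asymptotic to $2\alpha$. $\square$

*Proof of Corollary 1.* If $\log(1/\alpha)=o(\sqrt n)$, then $\tau\to0$ and Theorem 1 gives the claim. Otherwise, $\tau$ is bounded away from zero along a subsequence. Take the two-group model of Section 3.1, with group sizes differing by at most one. Since $g$ lies in the span of the intercept and $r$, we have $\tilde g=r$ and $B=0$, while $A\to\Delta^2/2>0$. Along the subsequence, the ratio $\Pr(\beta\notin C)/\alpha$ has lower limit greater than one. $\square$

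### A.4 Proof of Theorem 2

With $d=0$ we have $\rho_F=1$, $b^{(0)}=a$ and $b^{(2)}=a-2Sh$. On $\{S>0\}$,
$$U=U_0,\qquad V=\Pr{}_f\{f^Ta-2S\,f^Th\ge S\}. \tag{12}$$
By Lemma 1, the non-coverage equals $2\Pr(S>0,\ U+V<\alpha)$. Part (a) follows from (1).

Now assume (3) and put $\omega_i=h_i/\|h\|$. Choose $j_n\to\infty$ so slowly that $\sum_{i\le j_n}|\omega_i-c_i|\to0$. Then
$$\max_{i>j_n}\omega_i\le j_n^{-1/2}\to0,\qquad\sum_{i>j_n}\omega_i^2\to c_0^2.$$
Lindeberg's theorem gives $\sum_{i>j_n}\omega_if_i\Rightarrow c_0N$. Hence, for every fixed $m$,
$$\sum_{i\le m}\omega_i+\sum_{i>m}\omega_if_i\ \Rightarrow\ \sum_{i=1}^mc_i+\sum_{i>m}c_if_i+c_0N. \tag{13}$$

**Upper bound in (b).** If $\kappa=0$, use (a). Otherwise $c_0>0$, and $L_n=\sum_{i\le j_n}\omega_i$ converges to $\sum_{i\ge1}c_i<\infty$.

Condition on $|a|$ and write $a=\xi|a|$ with uniform signs $\xi$, drawn independently at any zero entries. List the $2^n$ flips in decreasing order of $f^T|a|$, breaking ties without reference to $\xi$. Let $\mathcal E_u$ consist of the first $\lfloor u2^n\rfloor$ flips, and define
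$$\Gamma(f,\xi)=\sum_{i>j_n}\omega_if_i\xi_i,\qquad Q_u(\xi)=\Pr{}_f\{f\in\mathcal E_u,\ \Gamma(f,\xi)\le-L_n\}.$$
In (12), replace $f$ by $f\xi$, which has the same law. On $\{S>0\}$, the set $\{f:f^T|a|\ge S\}$ is $\mathcal E_U$. Also, $\Gamma(f,\xi)\le-L_n$ implies $(f\xi)^Th\le0$. Therefore
$$V\ge Q_U(\xi)\qquad\text{on }\{S>0\}. \tag{14}$$

The probability $\pi_n=\Pr_\xi\{\Gamma(f,\xi)\le-L_n\}$ does not depend on $f$ and tends to $\kappa$. Thus $\mathbb E_\xi Q_u\to\kappa u$. With $f'$ an independent copy of $f$,
$$\mathbb V_\xi(Q_u)\le\mathbb E_{f,f'}\Big|\Pr{}_\xi\{\Gamma(f,\xi)\le-L_n,\ \Gamma(f',\xi)\le-L_n\}-\pi_n^2\Big|. \tag{15}$$
Given $f$ and $f'$, the two sums have covariance $\sum_{i>j_n}\omega_i^2f_if_i'$. This tends to zero in probability, since its second moment is $\sum_{i>j_n}\omega_i^4\to0$. By the bivariate Lindeberg theorem and bounded convergence, the right side of (15) tends to zero. It depends on neither $u$ nor $|a|$.

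Since $Q_u$ is non-decreasing in $u$, convergence on finite grids gives $\sup_u|Q_u-\kappa u|\to0$ in probability, uniformly in $|a|$. By (14) and (1), for every $\eta>0$,
$$\Pr(S>0,\ U+V<\alpha)\le\Pr\{(1+\kappa)U_0<\alpha+\eta\}+o(1)\le\frac{\alpha+\eta}{1+\kappa}+o(1),$$
uniformly over the error laws. This proves the upper bound.

**Lower bound in (b).** Fix $m$. Choose centred Gaussian errors such that $a_i$ has standard deviation $1$ for $i\le m$ and $n^{-2}$ for $i>m$. Since $\|h\|\ge n^{-1/2}$,
$$D_n=\sum_{i>m}|a_i|=O_P(n^{-1})=o_P(\|h\|).$$
Let $E=\{a_1>0,\dots,a_m>0\}$, which has probability $2^{-m}$, and put $a_*=\min_{i\le m}|a_i|$. With probability tending to one, $D_n<a_*/2$. We work on the intersection of this event with $E$, where $S>a_*/2$.

A flip with $f_i=-1$ for some $i\le m$ satisfies $f^Ta-S\le2D_n-2a_*<-a_*$. Therefore
$$U=2^{-m}U',\qquad U'=\Pr{}_f\Big\{\sum_{i>m}f_ia_i\ge\sum_{i>m}a_i\Big\}.$$
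Here $U'$ is independent of $E$ and converges in law to a uniform variable on $(0,1)$.

To bound $V$, we split the flips counted in (12) into two classes.

* If $f_i=-1$ for some $i\le m$, the flip must satisfy $f^Th\le-a_*/(2S)$. The variance of $f^Th$ is $\|h\|^2\le h_1\to0$, and $S/a_*=O_P(1)$. By Chebyshev's inequality, these flips contribute $o_P(1)$.
* If $f_1=\dots=f_m=1$, the flip must satisfy $f^Th/\|h\|\le D_n/(S\|h\|)=o_P(1)$. By (13) and the portmanteau theorem, these flips contribute at most $2^{-m}\kappa_m+o_P(1)$.

Hence $U+V\le2^{-m}(U'+\kappa_m)+o_P(1)$ on $E$, and
$$\liminf_n\Pr(S>0,\ U+V<\alpha)\ge\min\{2^{-m},\ \alpha-2^{-m}\kappa_m\}.$$
Doubling and taking the supremum over $m$ proves the lower bound.

**Part (c).** If $c_1=0$, then $c_0=1$ and $\kappa_m=\kappa=1/2$. If $c_1>0$, then $\kappa_m$ is the probability that a symmetric variable lies at or below a negative number, so $\kappa_m\le1/2$. As $m\to\infty$, the sum $\sum_{i>m}c_if_i$ tends to zero in mean square, while $\sum_{i=1}^mc_i$ increases to $\sum_{i\ge1}c_i$. This gives $\kappa_m\to\kappa$, including when $c_0=0$ or the series diverges.

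At $\alpha=2^{-m}(1+\kappa_m)$, the lower bound in (b) is at least $2\alpha/(1+\kappa_m)$. Letting $m\to\infty$ and using the upper bound proves (c). $\square$

### A.5 Proof of Corollary 2

When $S\ne0$, the interval misses $\beta$ exactly when $(U,V)\in\mathcal R$, by the proof of Lemma 1 and the symmetry of $\mathcal R$.

Suppose $\mathcal R\subset(0,\alpha/2]^2$. Since $p^\pm(\hat\beta)\ge1/2$, a miss requires $S\ne0$ and $U\le\alpha/2$. By (1) and symmetry, this has probability at most $\alpha$ for all independent symmetric errors.

Otherwise $\mathcal R$ contains a point $(u,u')$ with $u>\alpha/2$ and $u'>0$. Take the design of Section 4.1 with $c_1=1$, and the Gaussian errors of Appendix A.4 with $m=1$. As shown there, $U$ converges in law to a uniform variable on $(0,1/2)$, and $V\to0$ in probability. The non-coverage is at least
$$\Pr(U\le u,\ V\le u')\to\min(2u,1)>\alpha .$$
The rule therefore fails for large $n$. $\square$

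### A.6 Random flips

Suppose that $w$ independent uniform flips, together with the identity, are used for all values of $\beta_0$. The monotonicity in Lemma 1 holds flip by flip. Coverage is then determined by the Monte Carlo versions $\hat U$ and $\hat V$ of $U$ and $V$.

Given the data, each is a binomial proportion up to a term $O(1/w)=o(\alpha)$. For fixed $\eta\in(0,1)$, Bernstein's inequality gives
$$|\hat U-U|\le\eta\max(U,\alpha)+O(1/w)$$
outside an event of probability at most $2\exp(-\eta^2w\alpha/3)$. The same holds for $\hat V$.

If $w\alpha/\log(1/\alpha)\to\infty$, these exceptional events are negligible in the setting of Theorem 1 and have probability $o(1)$ in that of Theorem 2. Letting $\eta\to0$ slowly, outside them the event of a miss lies between the corresponding events for all flips at two levels $\alpha\{1\pm o(1)\}$. The conclusions of Theorem 1 are unaffected by this change of level, because $y\mapsto\log(1+\tanh y)$ is Lipschitz. The bounds in Theorem 2(b) are continuous in $\alpha$, so they persist, and part (c) follows as before. $\square$
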